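# MIXHALVE: LEARNING WITH MIXED-TYPE LABELS COSTS A FACTOR OF log log K

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In federated learning with *mixed-type labels*, each center annotates its own samples under its own criterion, and nothing is relabeled. We study how accurately a classifier can be learned from such data when the criteria are partitions that jointly determine one of $K$ labels. For every hypothesis class, any fixed number of criteria and arbitrary sample sizes, we bound the minimax error from both sides using one combinatorial dimension per center. Apart from a degenerate one-dimensional case, the bounds differ by a factor of $O(\log\log K)$, and by a constant for nested or ordinal criteria. The doubly logarithmic factor is necessary. With two centers holding $n$ samples each, the worst-case error for classes of DS dimension $d$ is $\Theta(\min\{1,d\log\log K/n\})$, whereas relabeling would give $O(d/n)$. For infinitely many labels, we characterize the criteria that preserve learnability: they are exactly those with a finite *overlap number*. The upper bound is information-theoretic, and the lower bounds hold for every federated protocol.

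## 1 INTRODUCTION

Federated learning (FL) trains one model on data held at several centers (McMahan et al., 2017). The FedMT paper (Anonymous) points out that these centers often disagree about what a label is. Hospitals follow different diagnostic manuals, whose classes overlap without being nested. Each patient is seen at one site, and old examinations cannot be repeated. The most informative labels are usually the scarcest.

FedMT aligns the label spaces with a correspondence matrix, and its analysis concerns the training loss of a wide network. The statistical question behind it remains open. A small training loss need not give a small test error. Moreover, as that paper notes, the correspondence matrix is not invertible, so the consistency theorem for loss correction (Patrini et al., 2017) does not apply. We therefore ask:

*How many labels of each type does a given hypothesis class need, and how much is lost because no sample is labeled under more than one criterion?*

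**Problem Setting:** Each sample has a *full label* in a set of size $K$. A labeling criterion is a known partition of this set, and a center records only the cell containing the full label. The partitions may cross arbitrarily, provided that together they determine the full label. All centers sample independently from one distribution, with possibly very different sample sizes. The goal is to predict the full label. A specialized center that records full labels is allowed but not required.

The obvious approach is to learn each center's labels separately and then combine the predictions. This can fail, because a coarsening of a simple class can be much more complex than the class itself. Existing guarantees for joint training either assume invertible corruptions or grow with $\log K$ or a power of $K$. We take a different route. Our method, MixHalve, repeatedly halves the *logarithm* of the number of candidate labelings, so that $\log\log K$ stages suffice.

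**Contributions:** We make three contributions.

- *For every class*, we define residual dimensions $\mathrm{DS}_c$ and show that the minimax error is governed by $\max_c \mathrm{DS}_c/N_c$, up to a factor $O(\log\log K)$. Here $N_c$ is the sample size of center $c$. No logarithm of the sample size appears, and the factor is constant for nested or ordinal criteria (Theorems 3.5 and 3.6).
- *In the worst case*, the factor $\log\log K$ is necessary, already for two centers (Corollary 3.7).
- *For infinite label spaces*, we determine exactly which criteria preserve learnability (Theorem 3.8).

## 2 RELATED WORK

**Coarse and partial labels** Van Rooyen & Williamson (2017) study combinations of corrupted datasets, with upper bounds that require each corruption to have a left inverse. Fotakis et al. (2021) ask whether labels coarsened by a random partition can match the accuracy of fine labels. They simulate statistical queries with an overhead polynomial in $K$, assuming that coarsening preserves total variation distance up to a factor. Crossed criteria can violate this assumption (Section 3.3). Zhang et al. (2019) treat indirect labels by maximum likelihood, and Robinson et al. (2020) give sufficient conditions for weak labels to speed up learning.

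The closest guarantee is that of Liu & Dietterich (2014), who build on Cour et al. (2011). For a fixed number of equally large centers, it gives an error of order $d_{\mathrm{Nat}}\log(Kn)/n$, where $d_{\mathrm{Nat}}$ is the Natarajan dimension. This leaves a gap of $\log(Kn)$ to the lower bound and does not distinguish scarce labels from abundant ones. We reduce the gap to $\log\log K$ for all sample sizes, and show that this much can really be lost.

**Multiclass learning theory** The DS dimension of Daniely & Shalev-Shwartz (2014) characterizes learnability from full labels (Brukhim et al., 2022). Hanneke et al. (2026a) proved a sharp Sauer lemma for it, from which Pabbaraju (2026) obtained the optimal rate, independent of $K$. We use both results. Hanneke et al. (2026b) study a learner who sees one of several correct answers and may output any of them. Our learner must instead recover the labels of all centers.

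Several standard ideas enter our proof: halving (Littlestone, 1988), filtering on mistakes (Schapire, 1990), reduction to lists (Brukhim et al., 2022), building lists by multiplicative weights (Cohen et al., 2025), and agnostic one-inclusion prediction (Long, 1999). The main new step is Lemma A.1.

## 3 METHODS

### 3.1 Preliminaries: Learning with Full Labels

Let $\mathcal X$ and $\mathcal Y$ be countable, let $K=|\mathcal Y|\le\infty$, and let $\mathcal H\subseteq\mathcal Y^{\mathcal X}$ be nonempty. For a distribution $P$ on $\mathcal X\times\mathcal Y$, write $\mathrm{err}(f)=P\{f(x)\ne y\}$. We call $P$ *realizable* if $\mathrm{err}(h)=0$ for some $h\in\mathcal H$. For finitely many instances $(x_i)_{i\in I}$, possibly repeated, let $\mathcal H|_I=\{(h(x_i))_{i\in I}:h\in\mathcal H\}$. Logarithms are base 2.

A *pseudo-cube* is a finite nonempty set of vectors such that, for each of its vectors and each coordinate $i$, another of its vectors differs from it exactly at $i$. For $W\subseteq\mathcal Y^I$, the dimension $\mathrm{DS}(W)$ is the largest $|I'|$ for which the projection $W|_{I'}$ contains a pseudo-cube. We set $\mathrm{DS}(\mathcal H)=\sup \mathrm{DS}(\mathcal H|_I)$.

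**Theorem 3.1** (Hanneke et al., 2026a; Pabbaraju, 2026)**.** *Let $I$ be finite and let $W\subseteq \mathcal Y^I$ satisfy $\mathrm{DS}(W)\le d$.*

*(a) If $W$ is finite, every real function on $W$ is a linear combination of functions of at most $d$ coordinates. Consequently,*
$$|W|\le\sum_{I'\subseteq I,\ |I'|\le d}\big|W|_{I'}\big|.$$

*(b) There is a rule that guesses $w_i$ from $i$ and the other coordinates $w_{-i}$, and that errs on at most $d$ indices for every $w\in W$.*

We fix such a rule for every $W$ and call it the *one-inclusion rule* (Haussler et al., 1994). By exchangeability, $n$ realizable samples with full labels give expected error at most $\mathrm{DS}(\mathcal H)/(n+1)$.

### 3.2 Problem Formulation

Center $c\in[C]$ has a criterion $\pi_c:\mathcal Y\to\mathcal Z_c$, and we call $\pi_c(y)$ a *local label*. The center holds $N_c$ pairs $(x,\pi_c(y))$ with $(x,y)\sim P$. All draws are independent. Centers with the same criterion can be merged, so $C$ counts label types. We order the centers so that $N_1\ge\dots\ge N_C\ge1$.

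Put $\rho_c=(\pi_1,\dots,\pi_c)$, with $\rho_0$ constant, and assume that $\rho_C$ is injective. The minimax error is
$$\varepsilon^*(\mathcal H)=\inf_{\hat f}\ \sup_{P\text{ realizable}}\mathbb E\,\mathrm{err}(\hat f),$$
where $\hat f$ ranges over randomized learners that see all the data.

**Definition 3.2** (Residual dimension)**.** *A $c$-fiber is a set $W\subseteq\mathcal H|_I$ in which, for each $i$, the value $\rho_{c-1}(w_i)$ is the same for all $w\in W$. The residual dimension $\mathrm{DS}_c$ is the supremum of $\mathrm{DS}(W)$ over all $c$-fibers.*

Thus $\mathrm{DS}_c$ measures the freedom that the first $c-1$ centers cannot see, and $\mathrm{DS}(\mathcal H)=\mathrm{DS}_1\ge\dots\ge\mathrm{DS}_C$.

**Definition 3.3** (Overlap number)**.** *Assign an owner $o(v)\in[c]$ to each $v\in\rho_c(\mathcal Y)$. The load of a pair $(j,z)$ is the number of $v$ with $o(v)=j$ and $v_j=z$. The overlap number $\omega_c$ is the least $k$ for which some assignment has all loads at most $k$. It is $\infty$ if there is no such $k$.*

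The overlap numbers depend only on the criteria, and $1\le\omega_c\le K$. For two criteria, form the bipartite graph that joins overlapping classes. Then $\omega_2$ is the least possible maximum in-degree of an orientation of this graph.

### 3.3 Proposed Method

**Motivation** Suppose that $2^\Phi$ labelings of a pool of instances remain possible, and that $\mathrm{DS}(\mathcal H)=d$. Call a local label *rare* if less than a $2^{-\Phi/(2Cd)}$ fraction of the candidates agree with it. Observing a rare label removes $\Phi/(2Cd)$ bits of uncertainty, so this can happen only $O(d)$ times. Once none of the true local labels is rare, few full labels are possible at each instance, and Theorem 3.1(a) leaves about $2^{\Phi/2}$ candidates. Hence $O(d)$ informative samples halve $\Phi$.

Two difficulties remain. First, the learner does not know where the true labels are rare. It therefore tries all possibilities, at a cost of $O(1)$ bits per pooled sample. Second, this cost is affordable only for a small pool. We therefore pool only the samples that contradict the current classifier, and reduce the error by a constant factor in each round. Algorithm 1 gives the outline, and Appendix A specifies both procedures.

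**Algorithm 1** MixHalve

**Input:** the class $\mathcal H$, the criteria, and the centers' data.

Set $R=\lceil\log N_1\rceil+1$ and start from any classifier $f$. For $r=1,\dots,R$, run A and then B. In round $r$, a *batch* of center $j$ consists of $\mathrm{Poisson}(\lambda_j)$ unused samples, where $\lambda_j=2^{r-R}N_j/(4C+8)$.

- **A. Shortlist.** For $c=1,\dots,C$:
  1. Draw batches from centers $c,\dots,C$ and pool the samples that contradict $f$.
  2. Compute candidate labelings of the pool by halving.
  3. Convert the candidates into lists $L_c(x)\subseteq\mathcal Z_c$ of bounded size.
- **B. Select.** For $c=1,\dots,C$, learn a predictor $g_c$ of $\pi_c(y)$ from one batch of center $c$, the lists, and $g_1,\dots,g_{c-1}$. Then set $f\leftarrow\rho_C^{-1}(g_1,\dots,g_C)$.

Return $f$. If a center runs out of samples, return any classifier.

**Extension to Noisy Labels** MixHalve does not need realizability or knowledge of the noise level. It competes with the best $h\in\mathcal H$ up to a constant factor, and that factor cannot be 1. To see this, take a single instance, $\mathcal Y=\{0,1\}^2$, all four hypotheses, and the two coordinates as criteria. The uniform laws on $\{00,11\}$ and on $\{01,10\}$ generate identically distributed data. The best error is $1/2$ under both, but every learner has error at least $3/4$ under one of them.

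### 3.4 Theoretical Analysis

We begin with a counting bound that charges each criterion only for its own residual dimension.

**Lemma 3.4.** *Let $d_j\ge \mathrm{DS}_j$ and $k_j\ge1$ for $j\in[C]$. Let $W\subseteq\mathcal H|_I$ with $|I|\le m$. If $\pi_j(w_i)$ takes at most $k_j$ values on $W$ for all $i$ and $j$, then $|W|\le2^{Cm}\prod_jk_j^{d_j}$.*

*Proof.* We show by downward induction on $c$ that a $c$-fiber satisfying the hypotheses has at most $\prod_{j\ge c}2^mk_j^{d_j}$ elements. For $c=C+1$ it has at most one, since $\rho_C$ is injective. For $c\le C$, Theorem 3.1(a) bounds its size by the total size of at most $2^m$ projections, each onto at most $d_c$ coordinates. Splitting a projection by the values of $\pi_c$ gives at most $k_c^{d_c}$ parts, each a $(c+1)$-fiber. The case $c=1$ is the claim. ∎

**Theorem 3.5** (Upper bound)**.** *Let $d_1\ge\dots\ge d_C\ge1$ be integers with $d_c\ge\mathrm{DS}_c$, and set $d_{C+1}=0$. Suppose that $\omega=\max\{\omega_c:d_c>d_{c+1}\}$ is finite. Then for every $P$, MixHalve satisfies*
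$$\mathbb E\,\mathrm{err}(\hat f)\le a_C\Big(\inf_{h\in\mathcal H}\mathrm{err}(h)+\log\log(\omega+3)\,\max_c\frac{d_c}{N_c}\Big),$$
*where $a_C$ depends only on $C$.*

**Theorem 3.6** (Lower bounds)**.**

*(a) For every class and all criteria,*
$$\varepsilon^*(\mathcal H)\ge\frac14\min\Big\{1,\ \max_c\frac{\mathrm{DS}_c-1}{2CN_c}\Big\}.$$

*(b) For all integers $d\ge1$ and $D\ge2$, there are two criteria on $K=4^D$ labels and a class with $\mathrm{DS}(\mathcal H)=d$ such that, whenever $N_1=N_2=n$,*
$$\varepsilon^*(\mathcal H)\ge\frac1{32}\min\Big\{1,\frac{d\log D}{n}\Big\}.$$

Appendices A and B contain the proofs. Together the theorems answer our question.

**Corollary 3.7** (The price of mixed-type labels)**.**

*(a) Let $\mu=\max_c\mathrm{DS}_c/N_c$ and $\bar\omega=\max_c\omega_c\le K$, with $\bar\omega$ finite. If no $\mathrm{DS}_c$ equals 1, then*
$$\frac{\min\{1,\mu\}}{16C}\le\varepsilon^*(\mathcal H)\le O_C\big(\mu\log\log(\bar\omega+3)\big).$$

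*(b) Let $K\ge16$, $C=2$ and $N_1=N_2=n$. The supremum of $\varepsilon^*$ over criteria on at most $K$ labels and classes of DS dimension $d\ge 1$ is $\Theta(\min\{1,d\log\log K/n\})$.*

*Proof.* The lower bounds follow from Theorem 3.6, with $D=\lfloor\log_4K\rfloor$ in (b). The upper bound in (b) is Theorem 3.5 with $d_1=d_2=d$.

For the upper bound in (a), let $c$ be the last index with $\mathrm{DS}_c>0$. If there is none, then $|\mathcal H|=1$. Otherwise, at each $x$ the value $\rho_c(h(x))$ determines $h(x)$ within $\mathcal H$. So it suffices to learn $\rho_c\circ\mathcal H$ from the first $c$ centers. This class has the same first $c$ residual dimensions, and Theorem 3.5 applies with $d_j=\mathrm{DS}_j$. ∎

Dimension one is exceptional with full labels too: two hypotheses that disagree everywhere are told apart by one sample.

With full labels, finite DS dimension suffices for learning however large $\mathcal Y$ is. Our last theorem identifies when this remains true.

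**Theorem 3.8** (Criteria that preserve learnability)**.** *Fix criteria on a countable label space.*

*(a) If $\omega_C<\infty$, every class of finite DS dimension satisfies $\varepsilon^*(\mathcal H)=O(\mathrm{DS}(\mathcal H)/N_C)$, with a constant depending only on the criteria.*

*(b) If $\omega_C=\infty$, some class of DS dimension 1 has $\varepsilon^*(\mathcal H)\ge1/4$ for all sample sizes.*

*Proof Sketch:* Part (a) is Theorem 3.5 with all $d_c$ equal. For (b), unbounded overlap yields approximate secret-sharing schemes inside $\mathcal Y$: a full label reveals a secret about which each local label says almost nothing. We chain these schemes so that each label is the secret of the next. Appendix C gives the full proof.

## 4 EXAMPLES

### 4.1 Sub-classes and Super-classes

Suppose that the criteria are totally ordered by refinement. Letting the finest of the first $c$ criteria own every value gives $\omega_c=1$. Corollary 3.7(a) is then tight up to constants, even for infinite $K$.

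The benchmark setting of FedMT has $N$ super-class labels at the clients and $n\le N$ sub-class labels at the server. For every class with $\mathrm{DS}_2\ge2$, we obtain
$$\varepsilon^*(\mathcal H)=\Theta\Big(\min\Big\{1,\ \frac{\mathrm{DS}(\mathcal H)}N+\frac{\mathrm{DS}_2}n\Big\}\Big)$$
with absolute constants. Enough client data therefore reduces the number of specialist labels by a factor of order $\mathrm{DS}(\mathcal H)/\mathrm{DS}_2$, and no method saves more.

For instance, let $h(x)=(g(x),g'_{g(x)}(x))$, where $g\in\mathcal G$ picks a super-class $z$ and $g'_z\in\mathcal G_z$ picks a sub-class. Then $\mathrm{DS}_2\le\sum_z\mathrm{DS}(\mathcal G_z)$, however complex $\mathcal G$ is.

### 4.2 Overlapping Severity Scales

Suppose that each criterion cuts an ordered scale into finitely many intervals, as in the grading of tremor severity. Let $\mathcal Y$ be their common refinement. Each value of $\rho_c$ corresponds to an intersection of $c$ intervals, and shares its left endpoint with one of them. Making that criterion the owner gives $\omega_c=1$.

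Such scales therefore incur no $\log\log K$ factor, although they are not nested. The factor arises when criteria record different attributes, each with many values, as in Appendix B.

## 5 CONCLUSION

Residual dimensions describe how many labels of each type a class needs, and overlap numbers describe when the absence of relabeling can hurt. The worst-case price is $\Theta(\log\log K)$. With infinitely many labels, learnability is preserved exactly when the overlap number is finite.

MixHalve pools data, is not computationally efficient, and has a constant that grows rapidly with $C$. We have not shown that a FedAvg-style protocol attains its rate. Stochastic correspondences between label spaces and the optimal dependence on $C$ also remain open.

## REFERENCES

Anonymous. FedMT: Federated learning with mixed-type labels. Manuscript under double-blind review.

N. Brukhim, D. Carmon, I. Dinur, S. Moran, and A. Yehudayoff. A characterization of multiclass learnability. In *FOCS*, 2022.

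A. Cohen, L. Erez, S. Hanneke, T. Koren, Y. Mansour, S. Moran, and Q. Zhang. Sample complexity of agnostic multiclass classification: Natarajan dimension strikes back. Preprint, 2025.

T. Cour, B. Sapp, and B. Taskar. Learning from partial labels. *JMLR*, 12, 2011.

A. Daniely and S. Shalev-Shwartz. Optimal learners for multiclass problems. In *COLT*, 2014.

D. Fotakis, A. Kalavasis, V. Kontonis, and C. Tzamos. Efficient algorithms for learning from coarse labels. In *COLT*, 2021.

S. Hanneke, Q. Meng, S. Moran, and A. Shaeiri. An optimal Sauer lemma over $k$-ary alphabets. *arXiv:2604.12952*, 2026a.

S. Hanneke, F. Mansouri, A. F. Pour, A. Shaeiri, and K. Wang. PAC learning with multiple correct answers. *arXiv:2611.05133*, 2026b.

D. Haussler, N. Littlestone, and M. Warmuth. Predicting $\{0,1\}$-functions on randomly drawn points. *Information and Computation*, 115, 1994.

G. Last and M. Penrose. *Lectures on the Poisson Process*. Cambridge University Press, 2017.

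N. Littlestone. Learning quickly when irrelevant attributes abound. *Machine Learning*, 2, 1988.

L.-P. Liu and T. Dietterich. Learnability of the superset label learning problem. In *ICML*, 2014.

P. Long. The complexity of learning according to two models of a drifting environment. *Machine Learning*, 37, 1999.

B. McMahan, E. Moore, D. Ramage, S. Hampson, and B. Agüera y Arcas. Communication-efficient learning of deep networks from decentralized data. In *AISTATS*, 2017.

C. Pabbaraju. The optimal sample complexity of multiclass and list learning. *arXiv:2604.24749*, 2026.

G. Patrini, A. Rozza, A. K. Menon, R. Nock, and L. Qu. Making deep neural networks robust to label noise: A loss correction approach. In *CVPR*, 2017.

J. Robinson, S. Jegelka, and S. Sra. Strength from weakness: Fast learning using weak supervision. In *ICML*, 2020.

R. Schapire. The strength of weak learnability. *Machine Learning*, 5, 1990.

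B. van Rooyen and R. Williamson. A theory of learning with corrupted labels. *JMLR*, 18, 2017.

Y. Zhang, N. Charoenphakdee, and M. Sugiyama. Learning from indirect observations. *arXiv:1910.04394*, 2019.

## APPENDIX A: PROOF OF THE UPPER BOUND

We keep the notation of Theorem 3.5 and set $\Lambda=\lceil\log\log(3+C^2\omega)\rceil\ge1$.

### A.1 Halving

We first solve a finite problem. Fix the following:

- an index $c\in[C]$ and numbers $p_c\ge\dots\ge p_C>0$;
- instances $(x_i)_{i\in U}$ with $|U|\le m$, and a target $y\in\mathcal H|_U$;
- sets $\tau_i$ with $c\in\tau_i\subseteq\{c,\dots,C\}$.

Each index independently receives a *role* $r_i\in\tau_i\cup\{\mathrm{test}\}$, where $\Pr(r_i=j)\ge p_j$ for every $j\in\tau_i$. A decoder is given the instances, the sets $\tau_i$ and the roles. It also receives the *disclosed* labels $\pi_j(y_i)$ for $j\notin\tau_i$, and the *observed* labels $\pi_{r_i}(y_i)$ for $r_i\neq\mathrm{test}$.

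**Lemma A.1.** *There is a decoder that, on any input, returns a set $G\subseteq\mathcal Y^U$ with $|G|\le2^{(2C+4)m}$, and that in the setting above satisfies*
$$\mathbb E\min_{g\in G}\#\{i:r_i=\mathrm{test},\ g_i\ne y_i\}\le6C\Lambda\sum_{j\ge c}\frac{d_j}{p_j}.$$

*Proof.* Assume $m\ge1$. Put
$$\Phi_0=2^\Lambda m,\qquad \Phi_{t+1}=\Phi_t/2+(C+1)m,$$
so that $\Phi_\Lambda\le(2C+3)m$.

For each $S\subseteq U$ and $0\le t\le\Lambda$, the decoder builds a set $V_t(S)\subseteq\mathcal H|_{U\setminus S}$ of size at most $2^{\Phi_t}$. **This set uses no role or observed label outside $S$.** The output $G$ consists of the vectors of all the sets $V_\Lambda(S)$, each extended to $U$ in one arbitrary way. This gives the size bound.

In the analysis we construct random *exposed* sets $S_0\subseteq\dots\subseteq S_\Lambda$ with $y|_{U\setminus S_t}\in V_t(S_t)$. It then suffices to bound the expected number of test indices in $S_\Lambda$.

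*Step 1: definition of $V_0$.* Let $C=j_1>\dots>j_s$ be the indices $j\ge c$ with $d_j>d_{j+1}$, and put $j_{s+1}=c-1$. Then $d_{j_{a+1}+1}=d_{j_a}$ for $a\le s$. For each such $a$, fix owners for $\rho_{j_a}(\mathcal Y)$ with loads at most $\omega$.

A *description* consists of disjoint sets $T_1,\dots,T_s\subseteq U$ and, for each index in these sets, an owner $o\in[C]$ and a rank in $[\omega]$. There are at most $(1+C^2\omega)^m\le2^{\Phi_0}$ descriptions. If $i\in T_a$ and $\pi_o(y_i)$ is disclosed or observed, then the owner and rank specify a claimed value of $\rho_{j_a}(y_i)$.

A description defines rules $F_a(i,v)$ for guessing $y_i$ from $v=\rho_{j_a}(y_i)$. Start with $F_1(i,v)=\rho_C^{-1}(v)$. Given $F_a$, label $T_a$ by applying $F_a$ to the claimed values. For $i\notin T_a$, consider the vectors of $\mathcal H|_{T_a\cup\{i\}}$ whose $\rho_{j_{a+1}}$-values match those labels on $T_a$ and equal $v$ at $i$. They form a $(j_{a+1}+1)$-fiber, whose dimension is at most $d_{j_a}$. Let $F_{a+1}(i,v)$ be the guess of its one-inclusion rule from the labels on $T_a$.

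The last rule $F_{s+1}$ needs only $\rho_{c-1}(y_i)$, which is disclosed. Hence each description with $\bigcup_aT_a\subseteq S$ yields a vector on $U\setminus S$, unless some step is undefined. Let $V_0(S)$ consist of those resulting vectors that lie in $\mathcal H|_{U\setminus S}$.

*Step 2: construction of $S_0$.* Let $o$ be the owner of $\rho_{j_a}(y_i)$. Put $e_a(i)=o$ if $o\in\tau_i$, and $e_a(i)=c$ otherwise. In both cases $e_a(i)\in\tau_i$ and $e_a(i)\le j_a$. If $r_i=e_a(i)$, then $\pi_o(y_i)$ is observed or disclosed.

Enlarge the probability space with marks $b_i\in\{0,\dots,s\}$, keeping the pairs $(r_i,b_i)$ independent, so that for $a\ge1$
$$\Pr(b_i=a)=\frac{p_{j_a}}{2C},\qquad b_i=a\ \Rightarrow\ r_i=e_a(i).$$
This is possible because $e_a(i)=j$ implies $p_{j_a}\le p_j$, so the nonzero marks use at most $p_j/2$ of the probability of role $j$. In particular,
$$\Pr(r_i=j\mid b_i=0)\ge p_j/2\qquad(j\in\tau_i).\tag{1}$$

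Set $U_1=U$, and define successively
$$T_a=\{i\in U_a:b_i=a\},\qquad U_{a+1}=\{i\in U_a\setminus T_a:F_{a+1}(i,\rho_{j_{a+1}}(y_i))=y_i\},$$
using the true owners and ranks. The rule $F_a$ is correct on $U_a$, so $T_a$ receives its true labels.

Condition on $T_1,\dots,T_{a-1}$. Then $U_a$ is fixed, and $T_a$ contains its elements independently with a common probability $q\ge p_{j_a}/(2C)$. Let $\xi_i$ indicate that the rule trained on $T_a\setminus\{i\}$ errs at $i$. This variable is independent of the event $i\in T_a$. For all $i\in T_a$, the rule uses the same fiber. Theorem 3.1(b) therefore gives
$$\mathbb E\sum_{i\in U_a\setminus T_a}\xi_i=\frac{1-q}q\,\mathbb E\sum_{i\in T_a}\xi_i\le\frac{2Cd_{j_a}}{p_{j_a}}.$$

Put $S_0=U\setminus U_{s+1}$. Then $y|_{U\setminus S_0}\in V_0(S_0)$. No $T_a$ contains a test index, so the expected number of test indices in $S_0$ is at most $2C\sum_{j\ge c}d_j/p_j$.

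Specifying $T_1,\dots,T_s$ imposes a separate condition on each mark, and outside $S_0$ that condition is $b_i=0$. Given these sets and all roles in $S_0$, the remaining roles are thus independent and obey (1).

*Step 3: definition of $V_{t+1}$.* For $S'\subseteq S$, let $W(S',S)$ consist of the vectors of $V_t(S')$ that agree with the disclosed labels and with the observed labels on $S\setminus S'$. For $i\notin S$, call $z\in\mathcal Z_j$ *common at $i$* if $\pi_j(w_i)=z$ for at least a $2^{-\Phi_t/(2Cd_j)}$ fraction of $w\in W(S',S)$.

Keep those $w\in W(S',S)$ whose local labels are all common at all $i\notin S$, and restrict them to $U\setminus S$. Let $V_{t+1}(S)$ be the union of the resulting sets over $S'\subseteq S$. At each index, criterion $j$ has at most $2^{\Phi_t/(2Cd_j)}$ common labels. By Lemma 3.4,
$$|V_{t+1}(S)|\le2^m\cdot2^{Cm}\cdot2^{\Phi_t/2}=2^{\Phi_{t+1}}.$$

*Step 4: construction of $S_{t+1}$.* Start with $S=S_t$. While some true label $\pi_j(y_i)$ with $i\notin S$ is not common for $W(S_t,S)$, take the first such pair $(i,j)$ and add $i$ to $S$. Call this a *trial of type $j$*. Disclosed labels are always common, so $j\in\tau_i$. Let $S_{t+1}$ be the final set. By construction, $y|_{U\setminus S_{t+1}}\in V_{t+1}(S_{t+1})$.

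A trial *succeeds* if $r_i=j$. The pair $(i,j)$ is chosen using only the fixed target and previously exposed information. By (1), the conditional probability of success is at least $p_j/2$.

Each success multiplies $|W(S_t,S)|$ by at most $2^{-\Phi_t/(2Cd_j)}$. This set never grows, starts with at most $2^{\Phi_t}$ elements, and always contains $y|_{U\setminus S_t}$. So at most $2Cd_j$ trials of type $j$ succeed, and the expected number of trials of type $j$ is at most $4Cd_j/p_j$.

Summing over types and stages and adding Step 2 gives $(2C+4C\Lambda)\sum_{j\ge c}d_j/p_j$, which proves the lemma. ∎

### A.2 The Shortlist Procedure

Fix batch means $\lambda_1\ge\dots\ge\lambda_C>0$, and put $\Delta=\sum_jd_j/\lambda_j$. Fix also $h\in\mathcal H$, which is used only in the analysis.

**Lemma A.2.** *For each $\delta\in(0,1)$ there is $\ell=\ell(C,\delta)\ge2$ with the following property. From a classifier $f$ and at most $C+1$ batches per center, one can construct lists $L_c(x)\subseteq\mathcal Z_c$ of size at most $\ell$ such that*
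$$\mathbb E\,P\{y=h(x),\ \pi_c(y)\notin L_c(x)\text{ for some }c\}\le\delta\,\mathrm{err}(f)+12C^3\Lambda\Delta.$$

*Proof.* We construct $L_c$ given $L_1,\dots,L_{c-1}$, whose sizes are at most some $\ell'\ge1$.

*The pool.* Take one fresh batch from each center $j\ge c$ and give its samples role $j$. Take a further batch from center $c$ and give its samples the role test. Attach independent uniform time stamps in $[0,1]$. Keep a sample from center $j$ only if its local label differs from $\pi_j(f(x))$, and index the kept samples in time order. Their number $m$ satisfies
$$\mathbb Em\le(C+1)\lambda_c\,\mathrm{err}(f).$$

Let $\tau_i=\{j\ge c:\pi_j(y_i)\ne\pi_j(f(x_i))\}$. Condition on the instances, full labels and stamps of the pool. The pool is a superposition of independent Poisson processes, so the roles are conditionally independent. Each role $j\in\tau_i$ has probability at least
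$$p_j=\frac{\lambda_j}{(C+1)\lambda_c}.$$

Let $U$ consist of the indices with $c\in\tau_i$, $y_i=h(x_i)$, and $\pi_j(y_i)\in L_j(x_i)$ for all $j<c$. On $U$ we are in the setting of Lemma A.1.

*The candidates.* The learner does not know $U$, the sets $\tau_i$, or the disclosed labels. However, a disclosed label lies in $L_j(x_i)$ if $j<c$, and equals $\pi_j(f(x_i))$ if $j\ge c$. So there are at most $(2^{C+1}\ell'^{\,C})^m$ possibilities in all. Run the decoder on each, and extend its output vectors arbitrarily to the pool. The union $G$ of the outputs satisfies
$$|G|\le2^{\alpha m},\qquad\alpha=3C+5+C\log\ell'.$$
It is computed without reading the local label of any pooled test sample.

*Lists on the pool.* Fix an integer $\beta\ge2$. Give each $g\in G$ weight 1, and process the test samples in time order. At sample $i$, list every $z$ for which $\{g:\pi_c(g_i)=z\}$ carries more than a $1/\beta$ fraction of the weight. If the true local label is not listed, record a *miss* and multiply by $\beta$ the weight of each $g$ that agrees with it.

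A miss at most doubles the total weight, which therefore stays at most $2^{(\alpha+1)m}$. Hence each $g\in G$ is correct on at most $(\alpha+1)m/\log\beta$ misses. Applying this to the best vector from Lemma A.1 gives
$$\mathbb E\,\#\{\text{misses in }U\}\le(C+1)\lambda_c\Big(\frac{(\alpha+1)\,\mathrm{err}(f)}{\log\beta}+6C\Lambda\Delta\Big).\tag{2}$$

*Lists on new instances.* Draw one more uniform stamp $u$. Given $x$, insert it into the pool as a test sample with stamp $u$, and run the construction above on the enlarged pool. The list produced at $x$ does not use the label of $x$. Let $L_c(x)$ be this list together with $\pi_c(f(x))$, so that $|L_c(x)|\le\beta+1$.

For a Poisson process $\eta$ of intensity $\nu$ and a function $\varphi\ge0$, the Mecke equation (Last & Penrose, 2017, Theorem 4.1) states that
$$\mathbb E\sum_{\zeta\in\eta}\varphi(\zeta,\eta)=\int\mathbb E\,\varphi(\zeta,\eta\cup\{\zeta\})\,\nu(d\zeta).$$
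Applied to the stamped test batch, it shows that the left side of (2) equals
$$\lambda_c\,\mathbb E\,P\{y=h(x),\ \pi_j(y)\in L_j(x)\text{ for all }j<c,\ \pi_c(y)\notin L_c(x)\}.$$

Choose $\beta$ with $\log\beta\ge C(C+1)(\alpha+1)/\delta$. Dividing (2) by $\lambda_c$ and summing over $c$ gives the claimed inequality. By induction on $c$, all list sizes are bounded in terms of $C$ and $\delta$. ∎

### A.3 The Select Procedure

**Lemma A.3.** *Suppose that the lists have size at most $\ell$, where $\ell\ge2$, and let*
$$\gamma=P\{y\ne h(x),\text{ or }\pi_c(y)\notin L_c(x)\text{ for some }c\}.$$
*From one batch per center, one can construct $f'$ with*
$$\mathbb E\,\mathrm{err}(f')\le17^C(\gamma+24C\Delta\log\ell).$$

It is essential that the coefficient of $\gamma$ does not depend on $\ell$.

*Proof.* We construct $g_c:\mathcal X\to\mathcal Z_c$ given $g_1,\dots,g_{c-1}$. Call $(x,y)$ *admissible* if all its local labels lie in their lists and $\pi_j(y)=g_j(x)$ for all $j<c$. Let $\gamma_c$ be the probability that $y\ne h(x)$ or $(x,y)$ is not admissible. Thus $\gamma_1=\gamma$.

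For instances $x_1,\dots,x_n$ and $I\subseteq[n]$, the vectors of $\mathcal H|_I$ that are admissible at every coordinate form a $c$-fiber. It has at most $\ell^C$ labels per coordinate. Let $A_I$ be its coordinatewise image under $\pi_c$. Theorem 3.1(a) gives
$$|A_I|\le\ell^{Cd_c}\binom{|I|}{\le d_c}.$$
For $I'\subseteq I$, the restriction of $A_I$ to $I'$ lies in $A_{I'}$.

Let $M_k$ consist of the $z\in\mathcal Z_c^n$ with $z|_I\in A_I$ for some $I$ of size at least $n-k$. We claim that
$$\mathrm{DS}(M_k)\le8(k+d'),\qquad d'=Cd_c\log\ell.\tag{3}$$

Let $z$ be uniform on a pseudo-cube in a projection of $M_k$ onto $v$ coordinates. Given the other coordinates, each value of $z_i$ has probability at most $1/2$. By the chain rule, each value of $z|_I$ has probability at most $2^{-|I|}$. Every vector of the pseudo-cube lies in some $A_I$ after at most $k$ of its coordinates are deleted. A union bound gives
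$$1\le\binom v{\le k}\,\ell^{Cd_c}\binom v{\le d_c}\,2^{k-v}.$$
Now use $\binom v{\le k}\le8^k(9/8)^v$ and $2(8/9)^2>\sqrt2$. We get $v/2\le4k+3d_c+d'$, which proves (3).

To guess $z_i$ from $z_{-i}$, take the least $k$ for which all completions of $z_{-i}$ lie in $M_k$, and use the one-inclusion rule of $M_k$. If $\kappa$ is the least integer with $z\in M_\kappa$, then this $k$ is $\kappa$ or $\kappa+1$. By (3), the number of wrong guesses over all $i$ is at most
$$8(\kappa+d')+8(\kappa+1+d')\le16\kappa+24d'.$$
For the local labels of $n$ independent samples, $\mathbb E\kappa\le n\gamma_c$.

Define $g_c(x)$ by inserting $x$ at a uniformly chosen position in the batch of center $c$ and guessing its local label. Then $n-1$ is Poisson with mean $\lambda_c$, so $\mathbb E[1/n]\le1/\lambda_c$. By exchangeability,
$$\mathbb E\,P\{g_c(x)\ne\pi_c(y)\}\le16\gamma_c+24d'/\lambda_c.$$
Hence $\mathbb E\gamma_{c+1}\le17\,\mathbb E\gamma_c+24C(d_c/\lambda_c)\log\ell$.

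Finally, set $f'=\rho_C^{-1}(g_1,\dots,g_C)$, with an arbitrary value where this is undefined. Then $\mathrm{err}(f')\le\gamma_{C+1}$, and the recursion gives the claim. ∎

### A.4 Proof of Theorem 3.5

First suppose that every center has an unlimited supply of samples. Apply Lemma A.2 with $\delta=17^{-C}/4$, and then Lemma A.3. The list size $\ell$ now depends only on $C$.

Let $\mu'=\max_cd_c/N_c$. In round $r$ we have $\Delta\le C(4C+8)2^{R-r}\mu'$. The classifier $f_r$ obtained in that round therefore satisfies
$$\mathbb E\,\mathrm{err}(f_r)\le\tfrac14\mathbb E\,\mathrm{err}(f_{r-1})+17^C\mathrm{err}(h)+a'_C\Lambda2^{R-r}\mu',$$
where $a'_C$ depends only on $C$. Summing the geometric series gives
$$\mathbb E\,\mathrm{err}(f_R)\le4^{-R}+\tfrac43\,17^C\mathrm{err}(h)+2a'_C\Lambda\mu'.$$
Here $4^{-R}\le1/N_1\le\mu'$.

Each round uses at most $C+2$ batches per center. The total demand on center $j$ is thus Poisson with mean at most $N_j/2$. By Chebyshev's inequality, it exceeds $N_j$ with probability at most $2/N_j$. Limiting the supply therefore adds at most $2C\mu'$ to the error. Since $h$ was arbitrary and $\Lambda=O_C(\log\log(\omega+3))$, the theorem follows. ∎

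## APPENDIX B: PROOF OF THE LOWER BOUNDS

**Theorem 3.6(a).** Let $2\le d\le\mathrm{DS}_c$, and take a pseudo-cube in a $c$-fiber on instances $x_0,\dots,x_{d-1}$. These instances are necessarily distinct. Fixing one attained label at $x_0$ leaves a pseudo-cube on the other coordinates. Draw the target $w$ uniformly from it.

Give each of $x_1,\dots,x_{d-1}$ mass $q=\min\{1/(d-1),1/(2CN_c)\}$, and give $x_0$ the rest. Fix $i\ge1$. With probability at least $1-CN_cq\ge1/2$, none of the centers $c,\dots,C$ samples $x_i$. The local labels of the earlier centers do not depend on $w$. On this event, the data are determined by the instances and $w_{-i}$, so any prediction at $x_i$ errs with probability at least $1/2$. The expected error is at least $(d-1)q/4$. ∎

**Theorem 3.6(b).** Let $\mathcal Y=\{0,1\}^D\times\{0,1\}^D$, with the two projections as criteria. Let $\mathcal X=\{x_0\}\cup([d]\times\{0,1\}^D)$. For $\theta_1,\dots,\theta_d\in\{0,1\}^D$, define
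$$h_\theta(x_0)=(0,0),\qquad h_\theta(b,s)=(\theta_b\wedge s,\ \theta_b\wedge\neg s),$$
with bitwise operations.

A full label in block $b$ determines $\theta_b$. Hence no pseudo-cube uses two instances of one block, and none uses $x_0$. One instance from each block supports a product of nontrivial sets. Thus $\mathrm{DS}(\mathcal H)=d$.

Draw $\theta$ uniformly. Give each block mass $q=\min\{1/d,\log D/(4n)\}$, spread uniformly over $s$, and give $x_0$ the rest. By Markov's inequality, block $b$ receives at most $\log D$ training samples with probability at least $1/2$.

At either center, a sample from block $b$ reveals an independent, uniformly random subset of the bits of $\theta_b$. After at most $\log D$ such samples, some bit is still hidden with probability at least $1-(1-1/D)^D\ge1/2$. In that case, any prediction in block $b$ errs with conditional probability at least $1/2$. The expected error is at least $dq/8$. ∎

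## APPENDIX C: PROOF OF THEOREM 3.8

For part (a), the case $\mathrm{DS}(\mathcal H)=0$ is trivial. Otherwise apply Theorem 3.5 with $d_1=\dots=d_C=\mathrm{DS}(\mathcal H)$, so that $\omega=\omega_C$. We now prove (b), assuming $\omega_C=\infty$.

*Dense label sets.* For every $k$ there is a finite nonempty $B\subseteq\mathcal Y$ in which every local label that occurs does so at least $k$ times.

Suppose not. Then each finite nonempty set has a pair $(j,z)$ that occurs between 1 and $k-1$ times. Assign the corresponding labels to owner $j$, remove them, and repeat. Every finite set thus has an assignment with loads below $k$. By compactness of $[C]^{\mathcal Y}$, so does $\mathcal Y$, a contradiction.

*Secret sharing.* For every integer $r\ge1$ and every $\sigma\in(0,1/2)$, there is a finite $B\subseteq\mathcal Y$ with a coloring in $r$ colors that has two properties:

1. Every color class has at least two elements.
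2. For every $j$ and every color, the laws of $\pi_j(y)$ for $y$ uniform on that color class and for $y$ uniform on $B$ are within $\sigma$ in total variation.

To see this, color a dense set $B$ uniformly at random. Let $n_{jz}$ count its labels with $\pi_j(y)=z$, and let $n_{jza}$ count those of color $a$. Then
$$\mathbb E|rn_{jza}-n_{jz}|\le\sqrt{rn_{jz}}\le n_{jz}\sqrt{r/k}.$$
For large $k$, some coloring therefore satisfies
$$\sum_{j,z,a}|rn_{jza}-n_{jz}|\le Cr\sqrt{r/k}\,|B|\le\sigma|B|.$$
Each vector $(rn_{jza}/|B|)_z$ is then within $\sigma$ of $(n_{jz}/|B|)_z$ in $\ell_1$, and normalizing it moves it by at most $\sigma$. This gives property 2. Each color class has at least $(1-\sigma)k/r$ elements, which gives property 1 for large $k$.

*The class.* Let $B_0$ be a singleton. For $i\ge1$, use this construction with $\sigma_i=2^{-i-3}$ to obtain a set $B_i$ and a coloring $\chi_i:B_i\to B_{i-1}$. Put $\mathcal X=\{1,2,\dots\}$ and
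$$\mathcal H=\{h:\ h(i)\in B_i\text{ and }\chi_{i+1}(h(i+1))=h(i)\text{ for all }i\}.$$
Of any two coordinates, the later determines the earlier. Hence $\mathrm{DS}(\mathcal H)=1$.

*The lower bound.* Draw $h$ as a Markov chain: $h(1)$ is uniform on $B_1$, and $h(i)$ is uniform on $\chi_i^{-1}(h(i-1))$. Let instances be uniform on $[M]$. Choose $M$ so large that all training instances and the test instance are distinct with probability at least $3/4$. Condition on distinct instances, and let $i$ be the test instance.

Consider a training instance $i'>i$. Given $h(1),\dots,h(i'-1)$, the one local label observed there has a law within $\sigma_{i'}$ of a fixed law. Replace these observations, from the largest $i'$ downwards, by independent draws from the fixed laws. This changes the joint law of $h(1),\dots,h(i)$ and the data by at most $\sum_{i'}\sigma_{i'}\le1/8$ in total variation.

After the replacement, given the data and $h(1),\dots,h(i-1)$, the label $h(i)$ is uniform on at least two values. Every learner therefore has expected error at least $\frac34\big(\frac12-\frac18\big)>\frac14$. ∎
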